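# The Glivenko–Cantelli theorem for center-outward distribution functions in dimension $d$: an elementary approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the Glivenko–Cantelli theorem follows in a few lines from monotonicity and the law of large numbers. Its center-outward version in $\mathbb R^d$, due to Hallin, del Barrio, Cuesta-Albertos and Matrán, has required much more: uniqueness of cyclically monotone couplings, a convergence theory for potentials or their subdifferentials, an extension beyond the support, and a separate study of the tails. We give a proof that uses none of these. A large error at any point of $\mathbb R^d$ is detected by one bounded Lipschitz test function, the arctangent of the difference between the empirical and population potentials. The law of large numbers then rules such errors out. No moments are assumed. The only regularity needed is continuity of the population center-outward distribution function, which is also necessary.

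*MSC:* 62G30, 60F15, 49Q22. *Keywords:* Glivenko–Cantelli theorem, multivariate ranks, measure transportation, bounded Lipschitz distance.

## 1. Introduction

In dimension one, a monotone function is trapped between its values at neighboring points. Convergence of the empirical distribution function at finitely many quantiles therefore controls it everywhere. This argument is lost for $d\ge2$. Moreover, the empirical center-outward distribution function is the solution of an assignment problem rather than an average, so even its pointwise convergence is not obvious.

Hallin, del Barrio, Cuesta-Albertos and Matrán (2021), hereafter HBCM, proved that it nevertheless converges almost surely and uniformly, without moment assumptions. Their Proposition 3.3 gives uniformity over $\mathbb R^d$ for a smooth interpolation, and their Proposition 2.4 gives uniformity over the sample. The purpose of this paper is to derive both statements from textbook facts on convex functions and weak convergence.

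### 1.1. Glivenko–Cantelli results and their proofs

Earlier work falls into four groups.

(a) *Compactly supported distributions.* Chernozhukov et al. (2017) and Boeckel et al. (2018) obtain uniform consistency under compactness assumptions, which exclude even Gaussian samples.

(b) *Convergence of potentials.* HBCM first prove that the empirical couplings converge weakly, identifying the limit through the uniqueness theorem of McCann (1995). They next adapt Theorem 2.8 of del Barrio and Loubes (2019) to make the potentials converge inside the support. The Arzelà–Ascoli theorem and epi-convergence of Legendre transforms extend this to $\mathbb R^d$. Locally uniform convergence of the gradients follows, and a last argument treats sequences escaping to infinity. De Lara et al. (2021) take the same route for other reference distributions.

(c) *Graphical convergence.* Ghosal and Sen (2022) treat semi-discrete ranks by combining graphical convergence with weak convergence of Monge–Ampère measures. The most general and streamlined treatment we know is that of Segers (2022). From uniqueness of the cyclically monotone coupling, he obtains convergence of the subdifferentials, in the Fell topology, over the interior of the support. A unique extension theorem carries this to $\mathbb R^d$, and a further theorem turns it into uniform convergence on unbounded sets.

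(d) *Duality gaps.* Quantitative stability results bound the distance between two transports by a duality gap, often an integral of a difference of potentials. See Ambrosio's argument in Gigli (2011), Lemma 2.4 in Mérigot et al. (2020), Carlier (2023) and, recently, Cazelles et al. (2026) and Ford (2026). These arguments are the closest to ours, but they bound integrated errors and need integrable potentials.

### 1.2. A direct argument

The assignment problem gives each observation $Z_i$ a gridpoint $u_i$ in the unit ball. Send that gridpoint back to the sample space with the *population* quantile function, and call the result $Y_i$. The $Y_i$ and the $Z_i$ have the same limiting empirical distribution. Now let $h$ be the empirical potential minus the population potential. We show that

- $h(Y_i)\ge h(Z_i)$ for every $i$;
- if the empirical distribution function is off by a fixed amount at even one point, then $h(Y_i)\ge h(Z_i)+\delta$ for a fixed proportion of indices, and the corresponding $Y_i$ are bounded.

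In the second situation, the bounded Lipschitz function $\arctan h$ tells the $Y_i$ from the $Z_i$. For large $n$ this is impossible. No subsequence is extracted, and the potentials are never shown to converge.

The ingredients have precedents. Integrating a difference of potentials is the idea behind (d). McCann's uniqueness proof, following Aleksandrov, avoids moments by working with level sets of such a difference, and our arctangent amounts to averaging over the levels. Lemma B.1 is a form of an inequality of Fitzpatrick (1988). Testing monotonicity at an intermediate point, as in Lemma B.2, is the device of Minty (1962). The role of the strict convexity of the ball is already explicit in (b) and (c). What we believe to be new is their combination into a finite-sample statement about the uniform error, Proposition 3.1.

### 1.3. Outline of the paper

Section 2 recalls the population and empirical concepts, Section 3 states the results, and Section 4 concludes. Appendix A checks that the distributions and estimators of HBCM fit our assumptions, so that none of their results is taken for granted. The proof of the Glivenko–Cantelli theorem is Appendix B, which can be read directly after Section 3.

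### 1.4. Notation and standard facts

Write $\mathbb S_d$ for the open unit ball and $\mathcal P_d$ for the absolutely continuous distributions on $\mathbb R^d$. The spherical uniform ${\rm U}_d$ is the law of a uniform direction times an independent radius uniform on $[0,1]$. The image of $\mu$ under $T$ is $T\#\mu$, weak convergence is denoted by $\Rightarrow$, and
$$\beta(\mu,\nu):=\sup\Big\{\int f\,d(\mu-\nu):\ \|f\|_\infty+{\rm Lip}(f)\le1\Big\}$$
is the bounded Lipschitz distance. We use the following facts.

**(F1)** A finite convex function $f$ on an open convex set is continuous and a.e. differentiable. Its subdifferentials $\partial f(x)$ are nonempty, closed, convex, and uniformly bounded for $x$ in a compact set. It is differentiable at $x$ if and only if $\partial f(x)$ is a singleton, and every selection of $\partial f$ is then continuous at $x$ (Rockafellar 1970, Sections 10 and 23–25).

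**(F2)** If $\mu_n\Rightarrow\mu$, then $\beta(\mu_n,\mu)\to0$ (Dudley 2002, Theorem 11.3.3). Also, $\liminf\mu_n(O)\ge\mu(O)$ for open $O$, and $T\#\mu_n\Rightarrow T\#\mu$ for Borel, $\mu$-a.e. continuous $T$ (Billingsley 1999, Theorems 2.1 and 2.7).

**(F3)** The empirical distribution of $n$ i.i.d. observations with law ${\rm P}$ converges weakly to ${\rm P}$, almost surely (Varadarajan 1958). This remains true for triangular arrays: apply Hoeffding's inequality and the Borel–Cantelli lemma to rectangles with rational vertices.

## 2. Center-outward distribution functions in $\mathbb R^d$

### 2.1. Population concepts

Let ${\rm P}\in\mathcal P_d$. By McCann (1995), there is a convex $\psi:\mathbb S_d\to\mathbb R$, unique up to an additive constant, with $\nabla\psi\#{\rm U}_d={\rm P}$. That theorem only serves to define the objects below. Our proofs start from any such $\psi$ and do not use uniqueness. Put
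$$\phi(x):=\sup_{w\in\mathbb S_d}\big(\langle w,x\rangle-\psi(w)\big),\qquad x\in\mathbb R^d.\tag{2.1}$$
Since $\psi$ has an affine minorant, $\phi$ is finite. It is convex and 1-Lipschitz.

**Definition 2.1.** The *center-outward distribution function* of ${\rm P}$ is $\mathbf F_\pm:=\nabla\phi$. Its *center-outward quantile function* is $\mathbf Q_\pm:=\nabla\psi$, extended to all of $\mathbb S_d$ as a Borel selection of $\partial\psi$, say the one of least norm.

A point $w$ that attains the supremum in (2.1) belongs to $\partial\phi(x)$. By the definition of a subgradient of $\psi$, it attains the supremum when $x=\mathbf Q_\pm(w)$. Thus, for every $w\in\mathbb S_d$ and $y=\mathbf Q_\pm(w)$,
$$\phi(y)+\psi(w)=\langle w,y\rangle\qquad\text{and}\qquad w\in\partial\phi(y).\tag{2.2}$$

**Assumption (C).** The function $\phi$ is differentiable everywhere. Equivalently, by (F1), $\mathbf F_\pm$ is defined and continuous on all of $\mathbb R^d$.

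HBCM work in the class $\mathcal P_d^\pm$ of distributions in $\mathcal P_d$ for which $\nabla\psi$ is a homeomorphism from $\mathbb S_d\setminus\{0\}$ onto its image and the compact convex set $\partial\psi(0)$ is Lebesgue-null. Of these requirements, we only need injectivity.

**Proposition 2.1.** *Every ${\rm P}\in\mathcal P_d^\pm$ satisfies Assumption (C).*

### 2.2. Empirical concepts

Let $Z_1,\dots,Z_n$ be i.i.d. with law ${\rm P}$ and empirical distribution ${\rm P}^{(n)}$. A *grid* is a nonrandom $n$-tuple of points of $\mathbb S_d$, repetitions allowed, with empirical distribution ${\rm U}^{(n)}$. In asymptotic statements we require only that ${\rm U}^{(n)}\Rightarrow{\rm U}_d$, as is the case for the augmented grids of HBCM. Grids randomized independently of the sample are handled by conditioning.

**Definition 2.2.** Label the gridpoints $u_1,\dots,u_n$ so as to minimize $\sum_i\|Z_i-u_i\|^2$. The *empirical center-outward distribution function* is $\mathbf F_\pm^{(n)}(Z_i):=u_i$. An *empirical potential* is any convex 1-Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ such that $u_i\in\partial\varphi(Z_i)$ for all $i$.

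HBCM extend $\mathbf F^{(n)}_\pm$ to $\mathbb R^d$ as follows. Choose affine functions $\ell_i(x)=\langle u_i,x\rangle-\lambda(u_i)$, with weights $\lambda$ such that
$$t_0:=\tfrac12\min\big\{\ell_i(Z_i)-\ell_j(Z_i):\ u_i\ne u_j\big\}>0.\tag{2.3}$$
Let $g:=\max_j\ell_j$ and, for $t>0$, form its Moreau envelope
$$g_t(x):=\min_{v\in\mathbb R^d}\Big(g(x-tv)+\frac t2\|v\|^2\Big).\tag{2.4}$$
Their *smooth interpolation* is $\overline{\mathbf F}{}^{(n)}_\pm:=\nabla g_{t_0}$; our $t_0$ is their smoothing constant $\varepsilon_0$. The next statement is theirs, and Appendix A includes a proof for completeness.

**Proposition 2.2.** *Suppose the grid has at least two distinct points. Almost surely, weights satisfying (2.3) exist. For any such weights and any $0<t\le t_0$, the function $g_t$ is an empirical potential.*

## 3. Glivenko–Cantelli

Under Assumption (C), define the uniform error of an empirical potential $\varphi$ as
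$$\Delta(\varphi):=\sup_{x\in\mathbb R^d}\ \sup_{a\in\partial\varphi(x)}\|a-\mathbf F_\pm(x)\|.$$
The main step is deterministic.

**Proposition 3.1.** *Let Assumption (C) hold and let $0<\varepsilon\le1/2$. There exist $\kappa>0$ and open balls $B_1,\dots,B_k$ of positive ${\rm U}_d$-probability, depending only on ${\rm P}$ and $\varepsilon$, with the following property. For every $n$, every grid, every value of the sample and every empirical potential $\varphi$,*
$$\Delta(\varphi)>4\varepsilon\quad\text{implies}\quad\beta\big(\mathbf Q_\pm\#{\rm U}^{(n)},{\rm P}^{(n)}\big)\ \ge\ \kappa\min_{1\le j\le k}{\rm U}^{(n)}(B_j).\tag{3.1}$$

As $n\to\infty$, the distance in (3.1) tends to zero and the minimum stays away from zero. This yields the theorem.

**Proposition 3.2 (Glivenko–Cantelli).** *Let ${\rm P}\in\mathcal P_d^\pm$ or, more generally, let ${\rm P}\in\mathcal P_d$ satisfy Assumption (C). Let ${\rm U}^{(n)}\Rightarrow{\rm U}_d$. Then, with probability one, $\Delta(\varphi_n)\to0$ for every sequence $\varphi_n$ of empirical potentials. In particular, almost surely,*
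$$\sup_{x\in\mathbb R^d}\big\|\overline{\mathbf F}{}^{(n)}_\pm(x)-\mathbf F_\pm(x)\big\|\to0\qquad\text{and}\qquad\max_{1\le i\le n}\big\|\mathbf F^{(n)}_\pm(Z_i)-\mathbf F_\pm(Z_i)\big\|\to0.\tag{3.2}$$

For ${\rm P}\in\mathcal P_d^\pm$, the two limits in (3.2) are Propositions 3.3 and 2.4 of HBCM.

**Remark 3.1.** Assumption (C) is weaker than membership in $\mathcal P_d^\pm$, since it lets $\mathbf Q_\pm$ jump away from the origin. For $d=1$, where $\mathbf F_\pm=2F-1$ with $F$ the usual distribution function, it holds for every ${\rm P}\in\mathcal P_1$, whatever the gaps in the support.

**Remark 3.2.** Assumption (C) is necessary for the first limit in (3.2). Suppose that continuous maps converge uniformly to $\nabla\phi$ on the dense set $D$ where that gradient exists. They are then uniformly Cauchy on $\mathbb R^d$, so $\nabla\phi$ has a continuous extension. Now $\partial\phi(x)$ is the closed convex hull of the limits of $\nabla\phi(x_j)$ along sequences $x_j\to x$ in $D$ (Rockafellar 1970, Theorem 25.6). Hence it is a singleton for every $x$.

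## 4. Conclusions and perspectives

As in dimension one, the Glivenko–Cantelli property of center-outward distribution functions comes down to a deterministic inequality and the law of large numbers. The argument does not replace the general theory of Segers (2022), which also describes convergence to discontinuous limits. Nor does it say which densities give a distribution in $\mathcal P_d^\pm$; that is a separate regularity question, studied by Figalli (2018) and del Barrio et al. (2020). It does suggest two problems.

*(i)* The constants in Proposition 3.1 come from a local bound on $\mathbf Q_\pm$ and a lower bound on the Fenchel–Young gap of $\psi$. Which rates, uniform over $\mathbb R^d$, can be reached in this way for smooth heavy-tailed distributions, and are they sharp?

*(ii)* Lemma B.1 uses nothing but subgradient inequalities. Is there a counterpart of Lemma B.2 for other costs, or for ranks on manifolds?

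## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 2.1

Suppose that $\partial\phi(x)$ is not a singleton. Being a convex subset of the closed unit ball, it then contains infinitely many points $w\in\mathbb S_d\setminus\{0\}$. For each of them, with $y=\mathbf Q_\pm(w)$, the subgradient inequality and (2.2) give
$$\phi(x)\le\phi(y)+\langle w,x-y\rangle=\langle w,x\rangle-\psi(w).$$
So $w$ attains the supremum in (2.1), whence $\nabla\psi(w)=x$. This contradicts the injectivity of $\nabla\psi$. $\square$

### A.2. Proof of Proposition 2.2

The optimal assignment maximizes $\sum_i\langle Z_i,u_i\rangle$. Distinct assignments give distinct linear forms in the sample, which has a density. Hence the optimum is almost surely unique.

Following HBCM, we obtain the weights from shortest paths. On the set of distinct gridpoints, give the arc $u\to u'$ the length
$$L(u,u'):=\min_{i:\,u_i=u}\langle Z_i,u-u'\rangle.$$
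Every simple cycle has positive length, since that length is the loss in $\sum_i\langle Z_i,u_i\rangle$ when the minimizing observations are each reassigned one step along the cycle. This remains true after a small $\eta>0$ is subtracted from every arc. For the reduced lengths, let $-\lambda(u)$ be the length of a shortest path from a fixed vertex to $u$. Then $-\lambda(u')\le-\lambda(u)+L(u,u')-\eta$, which gives (2.3).

Now take any weights satisfying (2.3). The expression minimized in (2.4) is convex in $(x,v)$ and 1-Lipschitz in $x$, so $g_t$ is convex and 1-Lipschitz. From $g\ge\ell_i$ we get
$$g_t(x)\ge\ell_i(x)-\tfrac t2\|u_i\|^2\qquad\text{for all }x.\tag{A.1}$$
If $u_j\ne u_i$, then $(\ell_i-\ell_j)(Z_i-tu_i)\ge2t_0-2t\ge0$. Thus $g=\ell_i$ at $Z_i-tu_i$, and the choice $v=u_i$ shows that (A.1) is an equality at $x=Z_i$. Therefore $u_i\in\partial g_t(Z_i)$. $\square$

## Appendix B. Proofs for Section 3

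### B.1. Proof of Proposition 3.1

Put $Y_i:=\mathbf Q_\pm(u_i)$, so that $\mathbf Q_\pm\#{\rm U}^{(n)}$ is the empirical distribution of $Y_1,\dots,Y_n$. We need two lemmas, the second of which concerns the population only.

**Lemma B.1.** *Let $\varphi$ be an empirical potential and $h:=\varphi-\phi$. For every $i$, every $x\in\mathbb R^d$ and every $a\in\partial\varphi(x)$,*
$$h(Y_i)-h(Z_i)\ \ge\ \max\big\{0,\ \langle a-u_i,\,Y_i-x\rangle\big\}.$$

**Lemma B.2.** *Let Assumption (C) hold and let $0<\varepsilon\le1/2$. There exist $\delta\in(0,1)$ and $M\ge1$ with the following property. If $x\in\mathbb R^d$, $\|a\|\le1$ and $\|a-\mathbf F_\pm(x)\|\ge4\varepsilon$, then every $w$ within distance $\delta$ of the midpoint $m:=(a+\mathbf F_\pm(x))/2$ lies in $\mathbb S_d$ and satisfies*
$$\|\mathbf Q_\pm(w)\|\le M\qquad\text{and}\qquad\langle a-w,\,\mathbf Q_\pm(w)-x\rangle\ge\delta.$$

**Proof of Lemma B.1.** We have $a\in\partial\varphi(x)$, $u_i\in\partial\varphi(Z_i)$ and, by (2.2), $u_i\in\partial\phi(Y_i)$. Hence
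$$\begin{aligned}
\varphi(Y_i)-\varphi(x)&\ge\langle a,\,Y_i-x\rangle,\\
\varphi(x)-\varphi(Z_i)&\ge\langle u_i,\,x-Z_i\rangle,\\
\phi(Z_i)-\phi(Y_i)&\ge\langle u_i,\,Z_i-Y_i\rangle.
\end{aligned}$$
Their sum is $h(Y_i)-h(Z_i)\ge\langle a-u_i,Y_i-x\rangle$. The particular choice $(x,a)=(Z_i,u_i)$ gives the lower bound $0$. $\square$

**Proof of Lemma B.2.** Let $r:=1-\varepsilon^2$, and let $M\ge1$ bound $\|\mathbf Q_\pm(w)\|$ for $\|w\|\le r$. Consider the Fenchel–Young gap
$$G(x,w):=\phi(x)+\psi(w)-\langle w,x\rangle\ \ge 0$$
on the closed set $E:=\{(x,w):\|w\|\le r,\ \|w-\mathbf F_\pm(x)\|\ge\varepsilon\}$. It is continuous on $E$. It is also positive there, because $G(x,w)=0$ would imply $w\in\partial\phi(x)=\{\mathbf F_\pm(x)\}$. Fix $s\in(r,1)$. Restricting the supremum in (2.1) to the ball of radius $s$ gives
$$G(x,w)\ge(s-r)\|x\|-2\max_{\|v\|\le s}|\psi(v)|\qquad\text{on }E.$$
So the positive continuous function $G(x,w)/(M+\|x\|)$ exceeds $(s-r)/2$ outside a compact subset of $E$. Consequently, for some $c>0$,
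$$G(x,w)\ge c\,(M+\|x\|)\qquad\text{on }E.\tag{B.1}$$

Set $\delta:=\min(\varepsilon^2,c/3)$. Take $x,a,m,w$ as in the statement and write $b:=\mathbf F_\pm(x)$. The parallelogram identity gives $\|m\|^2\le1-4\varepsilon^2$, so $\|m\|\le1-2\varepsilon^2$ and $\|w\|\le r$. Also $\|w-b\|\ge2\varepsilon-\delta\ge\varepsilon$. Thus $(x,w)\in E$, and $y:=\mathbf Q_\pm(w)$ has norm at most $M$. From $b\in\partial\phi(x)$ and (2.2),
$$\langle w-b,\,y-x\rangle\ \ge\ \langle w,\,y-x\rangle+\phi(x)-\phi(y)\ =\ G(x,w).$$
Since $a-w=(w-b)+2(m-w)$, we conclude from (B.1) that
$$\langle a-w,\,y-x\rangle\ \ge\ G(x,w)-2\delta\|y-x\|\ \ge\ (c-2\delta)(M+\|x\|)\ \ge\ \delta.\qquad\square$$

**Proof of Proposition 3.1.** Take $\delta$ and $M$ from Lemma B.2. Cover the closed unit ball with open balls $B_1,\dots,B_k$ of radius $\delta/2$ centered in $\mathbb S_d$. Each has positive ${\rm U}_d$-probability.

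Suppose that $\Delta(\varphi)>4\varepsilon$, and pick $x$ and $a\in\partial\varphi(x)$ with $\|a-\mathbf F_\pm(x)\|>4\varepsilon$. Since $\varphi$ is 1-Lipschitz, $\|a\|\le1$. The midpoint $m$ of $a$ and $\mathbf F_\pm(x)$ lies in some $B_j$, and all points of that ball are within $\delta$ of $m$.

Add a constant to $\varphi$ so that the 2-Lipschitz function $h=\varphi-\phi$ vanishes at the origin, and let
$$f:=\arctan h,\qquad\text{so that}\qquad\|f\|_\infty+{\rm Lip}(f)\le\pi/2+2<4.$$
By Lemma B.1, $f(Y_i)\ge f(Z_i)$ for every $i$. If $u_i\in B_j$, the two lemmas give $|h(Y_i)|\le2M$ and $h(Z_i)\le h(Y_i)-\delta$. For these indices,
$$f(Y_i)-f(Z_i)\ \ge\ \int_{h(Y_i)-\delta}^{h(Y_i)}\frac{d\tau}{1+\tau^2}\ \ge\ \frac{\delta}{1+(2M+1)^2}\ =:\ 4\kappa.$$
Averaging over all $i$,
$$4\,\beta\big(\mathbf Q_\pm\#{\rm U}^{(n)},{\rm P}^{(n)}\big)\ \ge\ \frac1n\sum_{i=1}^n\big(f(Y_i)-f(Z_i)\big)\ \ge\ 4\kappa\,{\rm U}^{(n)}(B_j).\qquad\square$$

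### B.2. Proof of Proposition 3.2

In view of Proposition 2.1, Assumption (C) holds. By (F1), $\mathbf Q_\pm$ is ${\rm U}_d$-a.e. continuous, so (F2) gives $\mathbf Q_\pm\#{\rm U}^{(n)}\Rightarrow\mathbf Q_\pm\#{\rm U}_d={\rm P}$. By (F3), ${\rm P}^{(n)}\Rightarrow{\rm P}$ on an event of probability one. On that event,
$$\beta\big(\mathbf Q_\pm\#{\rm U}^{(n)},{\rm P}^{(n)}\big)\to0.$$
On the other hand, for each $\varepsilon\in(0,1/2]$, the balls of Proposition 3.1 satisfy
$$\liminf_{n\to\infty}\ \min_j{\rm U}^{(n)}(B_j)\ \ge\ \min_j{\rm U}_d(B_j)\ >\ 0.$$
By (3.1), for all large $n$, every empirical potential $\varphi$ has $\Delta(\varphi)\le4\varepsilon$. This proves the first assertion.

By Proposition 2.2, that assertion applies to $g_{t_0}$, which gives the first limit in (3.2). The second follows because $\overline{\mathbf F}{}^{(n)}_\pm(Z_i)=u_i=\mathbf F^{(n)}_\pm(Z_i)$. $\square$
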